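# Optimal PAC Learning for Episodic Tasks with Periodically Inspected States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reveliotis and Bountourelis showed that a near-optimal policy for an acyclic Markov Decision Process (MDP) can be learned from total rewards alone, with no record of the states visited along the way. This paper asks what that economy costs, and how much of the cost is recovered by recording the state once every $m$ steps. For a task with state set $X$, horizon $L$, at most $k$ actions per state, returns in $[0,1]$, and known routes that reach each state with probability at least $q$, we show that

$$O\Big(\frac{|X|\,k\,m\,(L+\ln(1/\delta))}{q\,\varepsilon^2}\Big)$$

episodes yield an $\varepsilon$-optimal policy with probability $1-\delta$. Once $m$ and $L$ exceed logarithmic thresholds, we prove a lower bound that matches up to an absolute constant for wide state spaces, and up to one logarithm for narrow ones. Consequently, learning from total rewards alone costs a factor $L^2$ relative to full observation, and hiding every second state can already cost a factor $L$. The upper bound rests on a Ranking & Selection procedure that absorbs its sampling error by gradually reducing its risk aversion.

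**Keywords:** Markov Decision Processes, PAC Learning, Ranking & Selection, Monte Carlo Methods, Minimax Lower Bounds

## 1 Introduction

This work addresses the following question. An agent seeks a good policy for an episodic task with an acyclic state space and unknown dynamics. In each episode it tries to steer the process to a state of its choice, and it lets a policy of its choice run from there. The policy reacts to every state that it meets, but the agent receives only a summary of the run: the state at every $m$-th step, and the reward accumulated between these *inspections*. How does the number of episodes needed for learning depend on $m$?

The question is suggested by the algorithm that Reveliotis and Bountourelis [11] developed for disassembly planning. Their algorithm fixes the actions backwards from the terminal states, and it compares the actions of a state only through the total rewards that follow them. It therefore operates at the extreme $m=L$, which we call *return-only*. For immediate rewards bounded by $\bar v$, it uses $O(|X|kL^4\bar v^2\varepsilon^{-2}\ln(|X|k/\delta))$ observations. Intermediate values of $m$ describe a facility where each workstation acts on the condition of the item before it, but records are kept only when an item changes department.

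The case where all states are observed is well understood. For layers of equal width, it takes on the order of $|X|kL^2\bar v^2\varepsilon^{-2}\ln(1/\delta)$ episodes [4, 13], and the last logarithmic factors were recently removed for small $\varepsilon$ [12]. A simulator of single transitions needs $|X|kL^3\bar v^2\varepsilon^{-2}$ calls, up to logarithms [10]; bounds that are sharp up to constants are known for discounted and average-reward problems [15]. The works [5, 6] aggregate the rewards but reveal all the states. Zhuo, Gupta and Nagarajan [14] hide the states as well, but their agent has no routes, and its regret is necessarily exponential in the horizon. For the evaluation of a fixed policy, the value of intermediate states is studied in [2]. To our knowledge, no earlier result decides whether the factor $L^4$ of [11] is necessary, or treats the range $1<m<L$.

Our results give the following picture. The table assumes a fixed $\delta$, routes that always succeed, and a layer width that is at least $L$ and subexponential in $L$.

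| States reported | Episodes, in units of $\lvert X\rvert k\bar v^2/\varepsilon^2$ | Source |
|---|---|---|
| all | $\Theta(L^2)$, for small $\varepsilon$ | [4, 12] |
| every $m$-th, $m\ge2$ | $\Theta(L^3m)$ | Theorem 4 |
| none | $\Theta(L^4)$ | Theorem 4 |

Thus the algorithm of [11] is optimal, up to logarithms, among return-only algorithms. Our algorithm removes those logarithms, and its confidence term is added to $L$ instead of multiplying it. It also improves the simulator bound of [10].

Several ingredients come from earlier work. The backward organization is that of [1, 11], the halving scheme is the Median Elimination of [7], and the recursion for exponential utilities is that of [8]. Averaging errors along trajectories, in place of a union bound, appears in [12], and the comparison with a uniformly random policy appears in [9]. The lower bounds use the familiar "combination lock", the tree with waiting states of [4], and the idea of hiding many small decisions behind a common noise [3].

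Section 2 describes the model, and Section 3 defines the quantity to be determined. Section 4 develops the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 A formal description of the environment and its inspection

The finite state set $X$ is divided into layers $X^0=\{x^0\},X^1,\dots,X^L$. Each state $x$ has a nonempty set $\mathcal A(x)$ of at most $k$ actions, where $k\ge2$. An action produces a reward and, unless $x\in X^L$, a next state in some later layer. Their distribution depends only on the state and the action. The episode ends after the action taken in $X^L$. The agent knows the layers and the action sets, but not the distributions.

A *policy* $\pi$ assigns an action to each state. The *return* from $x$ is the total reward from $x$ to the end of the episode, and we assume that it lies in $[0,1]$ for every state and policy. Its mean is $V^\pi(x)$. We fix an optimal policy $\pi^*$, with value function $V^*$, and set $\mathtt{err}(\pi)=V^*(x^0)-V^\pi(x^0)$.

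Fix an *inspection period* $m\in\{1,\dots,L\}$. Cut the layers $0,\dots,L-1$ into consecutive groups of $m$, the last possibly shorter, and append layer $L$ to the last group. These groups are the *stages*.

**Definition 1:** In each episode the agent names a state $x$ and a policy $\pi$, as a possibly randomized function of its earlier reports.

i. The route to $x$ succeeds with a probability $q(x)\ge q>0$, independently of the past. Here $q$ is known and $q(x^0)=1$. If the route fails, only the failure is reported.

ii. Otherwise $\pi$ is run from $x$. For each stage that this run visits, the report contains the first state visited in it and the total reward collected in it. Nothing else is reported. $\diamond$

For $m=L$, a successful episode reports just the return. The algorithm of [11] conforms to this case when it processes the layers in order and pursues one observation at a time along its known routes.

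**Observation 1:** Suppose instead, as in [11], that the immediate rewards lie in $[-\bar v,\bar v]$. Dividing them by $2(L+1)\bar v$ and adding $1/2$ to the terminal rewards gives returns in $[0,1]$. Hence our upper bound applies with $\varepsilon$ replaced by $\varepsilon/(2(L+1)\bar v)$. $\diamond$

## 3 The minimax episode budget

**Definition 2:** An algorithm is *$(\varepsilon,\delta)$-PAC with budget $N$* if, in every environment, it uses at most $N$ episodes and, with probability at least $1-\delta$, returns a policy $\hat\pi$ with $\mathtt{err}(\hat\pi)\le\varepsilon$. For $w\ge2$, let $N^*=N^*(w,k,L,m,q,\varepsilon,\delta)$ be the least budget attainable over the environments with at most $w$ states per layer. $\diamond$

No restriction is placed on computation, on memory, or on the order in which the states are explored.

## 4 Developing a PAC algorithm for an arbitrary inspection period

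We first describe the idea informally. With $n$ observations per action, each selection loses about one standard deviation divided by $\sqrt n$. Along an optimal trajectory the variances of the stages sum to at most one, which suggests a total loss of $\sqrt{mL/n}$. However, the observations are generated by the *learned* policy, whose variance within a stage may be far larger.

We therefore make the agent slightly risk-averse, and let it give up a little of this aversion at each layer. Doing so raises its valuation of an action in proportion to that action's variance, and the gain pays for the sampling error.

### 4.1 Ranking & Selection with decreasing risk aversion

For a bounded random variable $Y$, define the *certainty equivalent*

$$C_\beta(Y)=-\frac1\beta\ln E e^{-\beta Y}\quad(\beta>0),\qquad C_0(Y)=EY .$$

We use three standard facts.

- $C_\beta(Y)$ is nonincreasing in $\beta$.
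- $C_\beta(Y)$ can be computed in two steps, by first taking the certainty equivalent conditionally on any other variable.
- If $Y\in[0,1]$, then $C_\beta(Y)\ge EY-\beta/8$, by Hoeffding's lemma.

We write $\hat C_\beta$ for the certainty equivalent of the empirical distribution of a sample.

**Lemma 1** *Let $Y\in[0,1]$, let $\alpha\ne\beta$ lie in $[0,1/4]$, and let $\hat C_\beta$ be computed from $n$ independent copies of $Y$. Put $\varsigma=\operatorname{sign}(\beta-\alpha)$. Then, for $t\ge0$,*

$$\Pr\{\varsigma(\hat C_\beta-C_\alpha(Y))>t\}\le e^{-n|\beta-\alpha|t/8}.\tag{1}$$

**Proof:** Let $\gamma=|\beta-\alpha|$, $U=Y-C_\alpha(Y)\in[-1,1]$, and $f_\beta(u)=\int_0^ue^{-\beta v}dv$. Then

$$Ef_\alpha(U)=0,\qquad \frac1n\sum_{j=1}^n f_\beta(U_j)=f_\beta(\hat C_\beta-C_\alpha(Y)).\tag{2}$$

For $|v|\le1$ and parameters in $[0,1/4]$, the integrand lies in $[3/4,4/3]$. Hence, for $|u|\le1$,

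$$\tfrac34|u|\le|f_\beta(u)|\le\tfrac43|u|,\qquad \frac{\partial f_\beta(u)}{\partial\beta}=-\int_0^uve^{-\beta v}dv\le-\tfrac38u^2 .\tag{3}$$

It follows that $F=\varsigma f_\beta(U)$ satisfies $EF\le-\frac38\gamma EU^2$ and $EF^2\le\frac{16}9EU^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$Ee^{\gamma F/6}\le1+\gamma^2EU^2\Big(-\frac1{16}+\frac4{81}\Big)\le1 .$$

By Equations 2 and 3, the event in Equation 1 implies $\sum_jF_j>3nt/4$. Markov's inequality, applied to $\exp(\gamma\sum_jF_j/6)$, completes the proof. $\diamond$

Now consider at most $k$ populations $Y_a\in[0,1]$, parameters $0<\gamma\le\beta\le1/4$, and a positive integer $s$. Put $\beta_i=\beta-\gamma+\gamma/i$. The procedure $\mathrm{Select}(\beta,\gamma,s)$ performs rounds $i=1,2,\dots$ until a single population $\hat a$ remains. In round $i$ it

1. draws $s\,i^2(i+1)^2$ fresh observations from each remaining population,
2. computes their empirical certainty equivalents at the level $(\beta_i+\beta_{i+1})/2$, and
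3. retains the better half of the populations, rounded up.

**Lemma 2** *This procedure uses at most $832\,ks$ observations. With $\lambda=s\gamma/128$, its loss*

$$R=\big(\max_aC_\beta(Y_a)-C_{\beta-\gamma}(Y_{\hat a})\big)^+$$

*satisfies $Ee^{\lambda R}\le2$.*

**Proof:** If round $i$ takes place, it involves at most $4k2^{-i}$ populations. The first claim follows from $\sum_ii^2(i+1)^22^{-i}=208$.

Let $M_i$ be the largest value of $C_{\beta_i}(Y_a)$ among the populations left after $i-1$ rounds. Put $D_i=(M_i-M_{i+1})^+$ if round $i$ takes place, and $D_i=0$ otherwise. Since $\beta_1=\beta$ and every $\beta_i$ exceeds $\beta-\gamma$, we have $R\le\sum_iD_i$.

Condition on the first $i-1$ rounds, let $a^*$ attain $M_i$, and let $\hat C(a)$ denote the estimates of round $i$. Their level differs from each of $\beta_i$ and $\beta_{i+1}$ by $\gamma/(2i(i+1))$. By Lemma 1, each of the events

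$$B^*=\{\hat C(a^*)<M_i-t/2\},\qquad B_a=\{\hat C(a)>C_{\beta_{i+1}}(Y_a)+t/2\}$$

has probability at most $p=e^{-4\lambda i(i+1)t}$.

Suppose that $D_i>t$ and that $B^*$ does not occur. Then $a^*$ was eliminated, because $C_{\beta_{i+1}}(Y_{a^*})\ge M_i$. So every retained $a$ satisfies

$$\hat C(a)\ge\hat C(a^*)\ge M_i-t/2>M_{i+1}+t/2 ,$$

and $B_a$ occurs for at least half of the populations. By Markov's inequality this has probability at most $2p$. Thus $\Pr\{D_i>t\}\le3p$, and

$$Ee^{\lambda i(i+1)D_i}\le1+\int_0^\infty3e^{u}e^{-4u}du=2 .$$

The weights $1/(i(i+1))$ sum to one, so convexity gives $Ee^{\lambda\sum_iD_i}\le2$. $\diamond$

### 4.2 Establishing the PAC guarantee and the episode budget

The algorithm stores an action $\hat\pi(x)$ and a number $\hat V(x)$ for each processed state. Once all later layers have been processed, an *observation* $Y(x,a)$ is obtained as follows. The agent routes the process to $x$, repeating the attempt if necessary, executes $a$, and then follows $\hat\pi$. It records

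$$Y(x,a)=(\text{reward collected in the stage of }x)+\hat V(\text{first state reached in a later stage}).$$

The last term is zero if $x$ belongs to the last stage. Both terms are available under Definition 1. We write $Y(x)=Y(x,\hat\pi(x))$. The complete algorithm is given in Figure 1.

> **I. Initialization.** Set
>
> $\beta:=\varepsilon/4$; $\;\gamma:=\beta/(2m+2)$; $\;\Lambda:=L+1+\ln(3/\delta)$;
>
> $s:=\lceil4096(m+1)\Lambda/\varepsilon^2\rceil$; $\;\sigma:=833|X|ks$; $\;N:=\lceil2\sigma/q\rceil$.
>
> If the layer of $x$ is the $j$-th from the end of its stage ($j\ge1$), set $\beta(x):=\beta-(j-1)\gamma$.
>
> **II. Policy computation.** For $l=L,\dots,0$ and each $x\in X^l$:
>
> (a) obtain $\hat\pi(x)$ by applying $\mathrm{Select}(\beta(x),\gamma,s)$ to $Y(x,a)$, $a\in\mathcal A(x)$;
>
> (b) set $\hat V(x):=\hat C_{\beta/4}$, computed from $ks$ fresh observations of $Y(x)$.
>
> **III. Exit.** Return $\hat\pi$. If $N$ episodes are used up first, report failure.

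*Figure 1: The proposed algorithm*

**Observation 2:** All observations lie in $[0,1]$. Indeed, an empirical certainty equivalent lies between the extremes of its sample. By backward induction, $\hat V(x)$ lies between the essential infimum and supremum of the return from $x$ under $\hat\pi$. Likewise, $Y(x,a)$ lies between those of the return obtained by executing $a$ and then following $\hat\pi$. $\diamond$

**Lemma 3** *Let $\varepsilon\le1$. If Step II is run to completion, then $\mathtt{err}(\hat\pi)\le\varepsilon$ with probability at least $1-2\delta/3$.*

**Proof:** Let $\lambda=s\gamma/128$, so that $\lambda\ge4\Lambda/\varepsilon$. We write $\mathbb E$ for expectation over the data of the algorithm. All other expectations and certainty equivalents treat $\hat\pi$ and $\hat V$ as fixed.

*Step 1: errors along a path.* Let $R(x)$ be the loss of the selection at $x$, and define

$$R^-(x)=\big(C_{\beta/2}(Y(x))-\hat V(x)\big)^+,\qquad R^+(x)=\big(\hat V(x)-EY(x)\big)^+ .$$

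Given the data preceding Step (a) at $x$, Lemma 2 bounds the conditional mean of $e^{\lambda R(x)}$ by 2. Given the data preceding Step (b), Lemma 1 and $\beta\ge4\gamma$ yield

$$\Pr\{R^\pm(x)>t\}\le e^{-ks\beta t/32}\le e^{-16k\lambda t}.$$

So the conditional means of $e^{k\lambda R^\pm(x)}$ are also at most 2. Each of these errors is determined once its own step is over.

For a path $\omega$ through the state space, put

$$S(\omega)=\sum_{x\in\omega}\big(R(x)+R^-(x)\big),\qquad S^+(\omega)=\sum_{x\in\omega}R^+(x).$$

A path has at most $L+1$ states. Successive conditioning therefore gives, for every fixed $\omega$,

$$\mathbb Ee^{\lambda S(\omega)}\le4^{L+1},\qquad \mathbb Ee^{k\lambda S^+(\omega)}\le2^{L+1}.$$

Let $E^*$ and $E^{\rm u}$ average over a run from $x^0$ under $\pi^*$ and under uniformly random actions, respectively. Neither law depends on the data. By Fubini's theorem and Markov's inequality, with probability at least $1-2\delta/3$,

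$$E^*e^{\lambda S}\le\frac3\delta\,4^{L+1},\qquad E^{\rm u}e^{k\lambda S^+}\le\frac3\delta\,2^{L+1}.\tag{4}$$

Assume Equation 4 from now on.

*Step 2: comparison with $\pi^*$.* Define

$$W(x)=\min\{C_{\beta(x)-\gamma}(Y(x)),\ \hat V(x)\},$$

with $W=0$ after the end of the episode. A stage has at most $m+1$ layers, so $\beta(x)-\gamma\ge\beta/2$. Hence

$$W(x)\ge C_{\beta(x)-\gamma}(Y(x))-R^-(x)\ge C_{\beta(x)}\big(Y(x,\pi^*(x))\big)-R(x)-R^-(x).\tag{5}$$

Condition on the reward $r$ and the next state $x'$ produced by $\pi^*(x)$.

- If $x'$ lies in a later stage, the observation equals $r+\hat V(x')$.
- If $x'$ lies in the same stage, the observation is distributed as $r+Y(x')$, and $\beta(x)\le\beta(x')-\gamma$.
- If $x$ is terminal, the observation equals $r$.

In each case its conditional certainty equivalent at level $\beta(x)$ is at least $r+W(x')$. Since $\beta(x)\le\beta$, Equation 5 gives

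$$W(x)\ge C_\beta\big(r+W(x')\big)-R(x)-R^-(x).$$

Exponentiating and iterating, we obtain $e^{-\beta W(x^0)}\le E^*e^{-\beta G+\beta S}$, where $G$ is the return. By the Cauchy–Schwarz inequality, and because $2\beta\le\lambda$,

$$W(x^0)\ge C_{2\beta}(G)-\frac1{2\beta}\ln E^*e^{2\beta S}\ge V^*(x^0)-\frac\beta4-\frac1\lambda\ln E^*e^{\lambda S}\ge V^*(x^0)-\frac\beta4-\frac{2\Lambda}\lambda .\tag{6}$$

*Step 3: comparison with $\hat\pi$.* We have $W(x^0)\le EY(x^0)$. Applying $\hat V(x)\le EY(x)+R^+(x)$ at each entry into a new stage gives

$$W(x^0)\le V^{\hat\pi}(x^0)+E^{\hat\pi}S^+,\tag{7}$$

where $E^{\hat\pi}$ averages over a run under $\hat\pi$. This law does depend on the data. However, the probability of any path under any policy is at most $k^{L+1}$ times its probability under uniformly random actions. By Jensen's inequality, Equation 4, and $\ln(2k)\le k$,

$$E^{\hat\pi}S^+\le\frac1{k\lambda}\ln\big(k^{L+1}E^{\rm u}e^{k\lambda S^+}\big)\le\frac{(L+1)\ln(2k)+\ln(3/\delta)}{k\lambda}\le\frac\Lambda\lambda .\tag{8}$$

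Equations 6–8 give $\mathtt{err}(\hat\pi)\le\beta/4+3\Lambda/\lambda\le\varepsilon/16+3\varepsilon/4<\varepsilon$. $\diamond$

**Theorem 1** *For all $1\le m\le L$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, the algorithm of Figure 1 is $(\varepsilon,\delta)$-PAC with budget*

$$N=O\Big(\frac{|X|\,k\,m\,(L+\ln(1/\delta))}{q\,\varepsilon^2}\Big).$$

**Proof:** By Lemma 2, Step II needs at most $\sigma$ observations. Each episode supplies one with conditional probability at least $q$, and $Nq\ge2\sigma$. By the Chernoff bound, the budget is insufficient with probability at most $e^{-Nq/8}\le e^{-\sigma/4}\le\delta/3$. Lemma 3 accounts for the remaining $2\delta/3$. $\diamond$

**Observation 3:** For $m=1$, an observation requires at most two transitions, so the algorithm can be run on a simulator. The proof of Lemma 3 applies to any starting state, so using $\delta/|X|$ in place of $\delta$ makes $\hat\pi$ $\varepsilon$-optimal from all states at once. For immediate rewards in $[0,1]$, this takes

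$$O\big(|X|kL^2(L+\ln(|X|/\delta))/\varepsilon^2\big)$$

calls. The logarithm that multiplies $|X|kL^3/\varepsilon^2$ in [10] thus multiplies only $|X|kL^2/\varepsilon^2$. $\diamond$

## 5 Establishing the optimality of the proposed algorithm

Throughout this section $\varepsilon\le1/64$ and $\delta\le1/8$. The terminal layer has two states, $\top$ with reward 1 and $\bot$ with reward 0. All other rewards are zero, and $q(x)=q$ for every $x\ne x^0$. We use the standard bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ on the relative entropy of two Bernoulli laws.

Both constructions use the same component. A *$(g,h)$-lock* consists of states $y_1,\dots,y_{g+h}$ in consecutive layers of a single stage. Each has $k$ actions, one of which is its *key*.

- Any action other than the key *exits* the lock. Where an exit leads does not depend on the state or action that caused it.
- The key of $y_j$ leads to $y_{j+1}$, or exits if $j=g+h$.
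- At the last $h$ states, called *paying*, the key instead leads to $\top$ with probability $\eta$.

The lock is *dead* if $\eta$ is replaced by zero, and *live* otherwise. The keys of a dead lock have no effect on any report.

For a policy started in a lock, let $Z$ be the number of paying states in its initial unbroken run of keys. A live lock sends this policy to $\top$ before it exits with probability $1-(1-\eta)^Z\le\eta Z$.

**Lemma 4** *For a fixed policy and independent uniformly random keys, $EZ^2\le6/k$ from any state of the lock, and $EZ^2\le6/k^{g+1}$ from $y_1$.*

**Proof:** For $z\ge1$ we have $\Pr\{Z\ge z\}\le k^{-z}$ in general, and $\Pr\{Z\ge z\}\le k^{-g-z}$ from $y_1$. Now use $EZ^2=\sum_{z\ge1}(2z-1)\Pr\{Z\ge z\}$ and $\sum_{z\ge1}(2z-1)2^{1-z}=6$. $\diamond$

Thus a lock is worth about $h\eta$ to an agent that knows the keys, while an agent that does not know them sees an effect of order $\eta$ only.

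### 5.1 The cost of accuracy

**Theorem 2** *Let $g$ be the least nonnegative integer with $wqk^g\ge L$. If $m\ge2g+2$, then, for an absolute constant $c_1>0$,*

$$N^*\ge c_1\frac{wkL^2m}{(g+1)\,q\,\varepsilon^2}.$$

**Proof:** *The environment.* Put

$$h=g+1,\quad b=\Big\lfloor\frac Lm\Big\rfloor,\quad c=\Big\lfloor\frac{m-1}{g+h}\Big\rfloor,\quad J=bc,\quad\rho=\frac1{4b},\quad\eta=\frac{16\varepsilon}{Jh}.$$

Then $b\ge L/(2m)$, $c\ge m/(4h)$, $J\le L$ and $Jh\eta\le1/4$.

Each of the first $b$ stages begins with a single state, its *hub*, which has one action. The first hub is $x^0$. A hub is followed by $c$ consecutive *blocks*, each made of $w$ parallel live $(g,h)$-locks. The hub, and every exit from a block other than the last of its stage, leads to the first state of a uniformly random lock in the next block. An exit from the last block leads to $\top$ with probability $\rho$. Otherwise it leads to the next hub or, in stage $b$, to $\bot$.

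Each unused layer holds one state, which leads to $\bot$. Reports from these states and from the terminal states do not depend on the keys. All keys are drawn independently and uniformly.

*The error of a policy.* Let $Z_j$ be the value of $Z$ for a uniformly random lock of block $j$, entered at its first state. Then

$$1-V^\pi(x^0)=(1-\rho)^b\,E(1-\eta)^{Z_1+\dots+Z_J},$$

and the optimal policy has $Z_j=h$ for all $j$. For $0\le z\le Jh$,

$$(1-\eta)^z-(1-\eta)^{Jh}\ge(1-\eta)^{Jh}\,\eta\,(Jh-z).$$

Both $(1-\rho)^b$ and $(1-\eta)^{Jh}$ are at least $3/4$. Let $F(\pi)$ be the fraction of the $Jw$ locks whose first key $\pi$ misses. These locks have $Z=0$, so

$$\mathtt{err}(\pi)\ge\tfrac12\eta JhF(\pi)=8\varepsilon F(\pi).\tag{9}$$

*The information in one episode.* Fix a lock $u$, and consider a successful episode $(x,\pi)$ with $x$ a hub or a lock state. Its report is determined by the stage, if any, from which the process moves to $\top$. It is therefore a function of independent Bernoulli variables, one for each stage from that of $x$ to stage $b$. Their parameters lie in $[\rho,1/2]$.

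Changing $u$ from dead to live affects at most one parameter, and raises it by some $\Delta$. If $x$ lies in $u$, then $\Delta\le\eta Z$, with $Z$ counted from $x$. Otherwise $\Delta\le\eta Z/w$, with $Z$ counted from the first state of $u$. The relative entropy between the two reports is at most $2\Delta^2/\rho=8b\Delta^2$.

*The information in a run.* Consider an algorithm with budget $N$, and put $\tau=8N/(Jw)$. Stop the algorithm if the number of episodes naming a state of $u$ is about to exceed $\tau$. Let $P$ be the joint law of the keys and this stopped run, and let $P^u$ be the same law when $u$ is dead.

Under $P^u$, the choices of the algorithm are independent of the keys of $u$. Routes into $u$ succeed with probability $q$. Hence the chain rule, Lemma 4, and $wqk^g\ge J$ give

$$\mathrm{KL}(P^u\,\|\,P)\le8b\eta^2\Big(\frac{6q\tau}k+\frac{6N}{w^2k^{g+1}}\Big)\le\frac{432\,b\eta^2qN}{Jwk}.\tag{10}$$

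Suppose that the right side is at most $1/32$. By Pinsker's inequality, $P$ and $P^u$ then differ by at most $1/8$ on every event. Let $B_u$ be the event that the run is not stopped and $\hat\pi$ plays the first key of $u$. Since $P^u(B_u)\le1/k\le1/2$, we get $P(B_u)\le5/8$.

This holds for every $u$. Moreover, in any complete run, at most one eighth of the locks are named more than $\tau$ times. Therefore $EF(\hat\pi)\ge1-5/8-1/8=1/4$. As $F\le1$, it follows that $\Pr\{F(\hat\pi)>1/8\}\ge1/7>\delta$. By Equation 9, the algorithm violates the PAC requirement for some choice of keys.

Hence the right side of Equation 10 exceeds $1/32$ for every PAC algorithm, that is,

$$N>\frac{wk\,b^2c^3h^2}{32\cdot432\cdot256\;q\,\varepsilon^2}.$$

Finally, $b^2c^3h^2\ge L^2m/(256h)$. $\diamond$

### 5.2 The cost of confidence

**Theorem 3** *Let $g'=\lceil\log_k(1/q)\rceil$. If $m\ge8g'$ and $L\ge2\lceil\log_kw\rceil+2$, then, for an absolute constant $c_2>0$,*

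$$N^*\ge c_2\frac{wkLm\ln(1/\delta)}{q\,\varepsilon^2}.$$

**Proof:** *The environment.* Let $w'=\lfloor w/2\rfloor$ and $d=\lceil\log_kw'\rceil$. A known deterministic tree leads from $x^0$ to $w'$ states of layer $d$. Each of them begins a known deterministic *track*, which has one state per layer and exits at layer $L-1$.

The layers $d+1,\dots,L-1$ number at least $L/2$, so they contain at least $L/(4m)$ disjoint runs of $\lceil m/2\rceil$ consecutive layers. Each run meets at most two stages, and so contains $\lceil m/4\rceil$ consecutive layers of one stage. In every such interval, place one $(g',h)$-lock per track, with

$$h=\lceil m/4\rceil-g'\ge m/8 .$$

The lock is entered from the preceding state of its track by a second action. The width is at most $w$, and the number of locks is $K\ge wL/(12m)$. Every exit, from a lock or a track, leads to $\top$ or $\bot$ with equal probabilities. Put $\eta=8\varepsilon/h$.

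Choose a lock $u$ and all the keys uniformly and independently. Let $P$ be the joint law of these choices and the run of a PAC algorithm when only $u$ is live. Let $P^0$ be the same law when all locks are dead.

*The information in a run.* An episode visits at most one lock, which is determined by $(x,\pi)$. The only random part of a successful report is the terminal state. If the visited lock is $u$, the probability of $\top$ rises from $1/2$ by at most $\eta Z/2\le1/16$, and the relative entropy is at most $2\eta^2Z^2$. Otherwise the relative entropy is zero.

An episode with $x\neq x^0$ succeeds with probability $q$. An episode with $x=x^0$ can enter a lock only at its first state, and $k^{-g'}\le q$. Under $P^0$, the run is independent of $u$ and the keys. The chain rule and Lemma 4 therefore give

$$\mathrm{KL}(P^0\,\|\,P)\le\frac{12\eta^2qN}{Kk}.\tag{11}$$

*The information required.* When $u$ is live, $V^*(x^0)=1-\frac12(1-\eta)^h\ge\frac12+2\varepsilon$. A policy that misses the first key of $u$ has value $1/2$. So the event $B$ that $\hat\pi$ misses this key has $P(B)\le\delta$, whereas $P^0(B)\ge1/2$. By data processing,

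$$\mathrm{KL}(P^0\,\|\,P)\ge\tfrac12\ln(1/\delta)-\ln2\ge\tfrac16\ln(1/\delta).$$

Together with Equation 11, this gives $N\ge Kkh^2\ln(1/\delta)/(72\cdot64\,q\varepsilon^2)$. The bounds on $K$ and $h$ complete the proof. $\diamond$

**Observation 4:** Both lower bounds extend to immediate rewards bounded by $\bar v$. Replace $\top$ and $\bot$ by chains of $L+1$ states that pay $\bar v$ and $0$ per step. The horizon doubles, the return of every nonterminal state is multiplied by $(L+1)\bar v$, and the new reports are functions of the old ones. The bounds then hold with $\varepsilon$ replaced by $\varepsilon/((L+1)\bar v)$.

Also, the transitions that skip layers in Theorem 2 can be routed through three additional single-action states per layer, which lead to $\top$, to $\bot$, and to the next block or hub. This leaves the proof unchanged, and places the environments in the class covered by the fully observed bounds of [12, 13]. $\diamond$

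Since $|X|\le wL+1$, Theorems 1–3 combine into our main result.

**Theorem 4** *Let $\varepsilon\le1/64$, $\delta\le1/8$ and $L\ge2\lceil\log_kw\rceil+2$, and let $g$ and $g'$ be as in Theorems 2 and 3. There are absolute constants $c_3,c_4>0$ such that, for $\max\{2g+2,8g'\}\le m\le L$,*

$$c_3\,\frac{wLk\,m}{q\,\varepsilon^2}\Big(\frac L{g+1}+\ln\frac1\delta\Big)\ \le\ N^*\ \le\ c_4\,\frac{wLk\,m}{q\,\varepsilon^2}\Big(L+\ln\frac1\delta\Big).$$

*The two sides agree up to an absolute constant whenever $wkq\ge L$ or $\delta\le e^{-L}$. If $q=1$ and $w\ge L$, this covers every inspection period $2\le m\le L$.*

## 6 Conclusions

We determined how the cost of learning an acyclic task depends on how often its state is recorded. For wide tasks with reliable routes, at a fixed confidence level, the cost jumps by a factor of order $L$ between $m=1$ and $m=2$, and it then grows linearly in $m$. The factor $L^4$ in [11] is therefore the necessary price of discarding the intermediate states.

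Two further consequences hold in this regime. First, the failure probability can be reduced to $e^{-L}$ without changing the order of the budget. Second, the optimal algorithm estimates no transition probabilities and reads only the first inspection after its starting state. For $m\ge2$, all later inspections together improve the worst-case budget by at most a constant factor.

Our bounds leave two gaps. For narrow tasks with few actions they differ by the factor $g+1$, which is logarithmic in $L/(wq)$, and we do not know which side is sharp. Also, the lower bounds require $m$ to exceed thresholds that are logarithmic in $L/(wq)$ and $1/q$. Below these thresholds a single episode may inform many stages at once, and the exact transition to the fully observed rate remains open. We have made no attempt to optimize the numerical constants.
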